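# Sharp Step-Size Thresholds for Multi-path Utility Maximization with Measurement Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how slowly the primal step-size $\beta_t$ of the Lin–Shroff multi-path algorithm may decay when link loads are measured with unbiased noise. We assume finite peak rates, one dual update per primal update, deterministic step-size sequences, and a non-increasing, non-summable $\beta_t$. For noise with bounded conditional moments of some order above two, there is a dual step-size sequence giving almost sure convergence to the optimal set on every network if and only if $\beta_t\ln\ln t\to0$. For noise with bounded conditional variance only, the condition is $\sum_t\beta_t/t<\infty$. Both lower bounds hold on a network with one user and two links, against every deterministic dual sequence shared by the links, however irregular.**

## I. Introduction

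We consider the multi-path utility maximization problem

$$
\max_{x\in C}\ \sum_{i=1}^{I} f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big)\qquad\text{subject to } Ex\le R. \tag{1}
$$

Here $x_{ij}$ is the rate of user $i$ on path $j$, the utilities $f_i$ are concave, $E$ is the routing matrix, and $R$ is the vector of link capacities. The set $C$ is defined by $x_{ij}\ge0$ and $m_i\le\sum_jx_{ij}\le M_i$.

Lin and Shroff [1] gave a distributed algorithm for (1). Links adjust their prices with a *dual* step-size $\alpha_t$, using noisy load measurements. Users adjust auxiliary rates with a *primal* step-size $\beta_t$. Proposition 5 of [1] gives almost sure convergence when the two step-sizes are proportional, non-summable and square-summable.

Since noise enters only at the links, Section V of [1] raises the possibility that $\beta_t$ need not vanish at all. Lin and Shroff argue against it using simulations and a linearized frequency response with constant step-sizes. This leaves two questions. Can a carefully designed sequence $\alpha_t$ compensate for a constant $\beta_t$? If not, how far can $\sum\beta_t^2<\infty$ be relaxed?

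We answer both for finite $M_i$, one dual update per primal update, deterministic step-sizes, and non-increasing $\beta_t$ with $\sum\beta_t=\infty$. Our contributions are the following.

1) We prove a lower bound on the Two-Link network of [1], for any i.i.d. noise whose difference across the two links is not constant. Unless $\beta_t\ln\ln t\to0$, the rates converge to the optimum with probability zero, *whatever the sequence $\alpha_t$*.

2) We show that this bound is attained. If $\beta_t\ln\ln t\to0$, one explicit sequence $\alpha_t$ gives almost sure convergence to the optimal set on every network, for all unbiased noise with bounded conditional moments of some order above two. The utilities need not be smooth or strictly concave.

3) When only the conditional variance is bounded, we show that the exact condition is $\sum\beta_t/t<\infty$.

The iterated logarithm has a simple informal explanation. The traffic split behaves like a lightly damped oscillator with variance of order $\beta_t$. It renews itself about $\tau_t=\sum_{s<t}\alpha_s$ times before time $t$, so large excursions cease only if $\beta_t\ln\tau_t\to0$. One would therefore like $\tau_t$ to be small. However, for slowly decaying $\beta_t$, the oscillator is unstable unless $\tau_t$ is at least of order $\ln t$.

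Section II presents the example and related work, and Section III states the main result. Sections IV and V prove convergence, and Section VI proves the lower bounds.

## II. An Example and Related Work

*Example 1:* The *Two-Link network* of [1, Section VI] has one user and two parallel links with $R=(10,5)$. The utility is $5.5\ln(x^1+x^2)$. We take $m_1=0$ and any $M_1>15$. The optimal rate vector is $y^*=R$, and the optimal price vector is $q^*=(11/30,11/30)$. Both are unique. At these prices the user is indifferent among all splits of its total rate, so convergence of the prices does not by itself determine the rates.

### A. Related Work

To go beyond [1] we let $\alpha_t/\beta_t\to0$, which makes the rates the fast variables of a two-time-scale recursion. The classical theory [2] assumes that the fast variable has a unique equilibrium for each value of the slow one. Chandak [3] allows a non-expansive slow iteration but keeps a contractive fast one. Example 1 violates these assumptions. Set-valued theory [4] allows a set of fast equilibria and shows that the fast variable approaches it. In Example 1 that set contains every split.

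Other last-iterate results for stochastic saddle-point problems use additional devices: separate exploration and update steps [5], growing batches [6], or a vanishing perturbation [7]. The work [5] also shows that ordinary stochastic extragradient fails for every step-size sequence. That statement is similar in form to our lower bound, but concerns a different algorithm and a mean-square obstruction. On a single time scale, steps of order $o(1/\ln t)$ are a classical sufficient condition under sub-Gaussian noise [8], and the trade-off between noise moments and step-sizes is studied in [8], [9]. We know of no earlier sharp threshold for $\beta_t$.

Several of our ingredients are borrowed. The oscillator mechanism and the form of the Lyapunov function in Lemma 2 come from [1]. Comparison with noiseless trajectories over windows is the usual ODE method [8]. Monotonicity of residuals is classical for monotone flows and is used for projected iterations in [10]. The cross terms in (8) and (17) are the standard virial device for oscillators. The grouping argument in Proposition 7 follows Montgomery-Smith [11]. The new steps are a convergence estimate that is uniform in the step-size ratio (Lemma 3) and a trace-and-area argument that covers arbitrary dual sequences (Lemma 6).

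## III. The Distributed Algorithm

By a *network* we mean an instance of (1) with finite $M_i$ and upper semicontinuous concave $f_i$ that has a finite optimal value and a primal-dual optimal pair. Let $\mathbf f$ be the objective of (1), set to $-\infty$ outside $C$.

Let $V$, $A$ and $B$ be positive diagonal matrices. The entries of $V$ and $B$ depend only on the user, and those of $B$ are at most one. Define

$$
\mathcal L(x,q,y)=\mathbf f(x)-\langle q,Ex-R\rangle-\tfrac12\langle x-y,V(x-y)\rangle .
$$

We study algorithm $\mathcal{AN}$ of [1] with two deterministic sequences $\alpha_t>0$ and $\beta_t\in(0,1]$.

**Algorithm $\mathcal{AN}$:** Fix $y_0\in C$ and $q_0\ge0$. For $t=0,1,\dots$:

A1) Set $x_t=\operatorname{argmax}_x\mathcal L(x,q_t,y_t)$ and $q_{t+1}=[q_t+\alpha_tA(Ex_t-R+N_t)]^+$.

A2) Set $z_t=\operatorname{argmax}_x\mathcal L(x,q_{t+1},y_t)$ and $y_{t+1}=y_t+\beta_tB(z_t-y_t)$.

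All of $x_t,y_t,z_t$ lie in the compact set $C$. Let $S$ be the set of *stationary points*, that is, pairs $(y,q)$ with $y=\operatorname{argmax}_x\mathcal L(x,q,y)$ and $q=[q+Ey-R]^+$. These are the primal-dual optimal pairs of (1).

We say that the algorithm *converges* if $\operatorname{dist}((y_t,q_t),S)\to0$. The maximizer of $\mathcal L$ is Lipschitz in $(y,q)$, so $x_t$ then approaches the optimal set as well. When $S$ has several points, we do not assert convergence to one of them.

### A. The Main Result

Let $(\mathcal F_t)$ be a filtration such that $N_t$ is $\mathcal F_{t+1}$-measurable. For $m\ge2$, the noise belongs to the class $\mathcal N_m$ if $\mathbf E[N_t|\mathcal F_t]=0$ and $\mathbf E[|N_t|^m|\mathcal F_t]$ is bounded by a constant independent of $t$.

Call the pair $(\alpha_t,\beta_t)$ *$m$-universal* if the algorithm converges almost surely for every network, all $V,A,B$, every initial state, and every noise in $\mathcal N_m$. Write

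$$
\tau_t=\sum_{s<t}\alpha_s,\qquad \Theta_t=e^2+\sum_{s<t}\beta_s,\qquad \rho_t=\frac{\alpha_t}{\beta_t}.
$$

**Proposition 1:** Let $\beta_t\in(0,1]$ be non-increasing with $\sum\beta_t=\infty$.

1) For $m>2$, some sequence $\alpha_t$ makes the pair $m$-universal if and only if $\beta_t\ln\ln t\to0$. In that case one can take $\alpha_t=\beta_t(\ln\Theta_t)/\Theta_t$.

2) Some sequence $\alpha_t$ makes the pair $2$-universal if and only if $\sum_{t\ge1}\beta_t/t<\infty$.

Sufficiency is proved in Section V and necessity in Section VI.

Throughout, $\Gamma$ denotes a finite constant that may change from line to line, and $\Delta w_t=w_{t+1}-w_t$. When $\alpha_t\to0$ and $\tau_t\to\infty$, we set

$$
t_k=\min\{t:\tau_t\ge k\},
$$

so that $\tau_{t_k}=k+o(1)$.

## IV. Convergence without Measurement Noise

In this section and the next, the pair of step-sizes is assumed to be *regular*:

$$
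\beta_t\to0,\qquad \sum\alpha_t=\infty,\qquad \sum\alpha_t^2<\infty,\qquad 0\le\ln\frac{\rho_t}{\rho_{t+1}}=o(\alpha_t). \tag{2}
$$

In particular, $\alpha_t\le\rho_0\beta_t$.

We may take $V$ and $A$ to be identity matrices. To do so, multiply the rates by $V^{1/2}$, the prices by $A^{-1/2}$, and $R,N_t$ by $A^{1/2}$, and replace $E$ by $A^{1/2}EV^{-1/2}$. Then $x_t=\Pi(y_t-E^Tq_t)$, where $\Pi$ is the proximal map of $-\mathbf f$. Like every proximal map, it satisfies

$$
|\Pi w-\Pi w'|^2\le\langle \Pi w-\Pi w',\,w-w'\rangle . \tag{3}
$$

We first compare two runs.

**Lemma 2:** Take a run with noise $N_t$ and a noiseless run with the same step-sizes, and denote their differences by tildes. Let $U_t=|\tilde q_t|^2+\rho_t\langle\tilde y_t,B^{-1}\tilde y_t\rangle$. Then, with $\Gamma$ independent of the two runs,

$$
U_{t+1}\le U_t+2\alpha_t\langle\tilde q_t,N_t\rangle+\Gamma\alpha_t^2(1+|N_t|^2). \tag{4}
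$$

*Proof:* By (3), $\langle\tilde q_t,E\tilde x_t\rangle\le\langle\tilde x_t,\tilde y_t-\tilde x_t\rangle$. Since projection is non-expansive,

$$
|\tilde q_{t+1}|^2\le|\tilde q_t|^2+2\alpha_t\langle\tilde x_t,\tilde y_t-\tilde x_t\rangle+2\alpha_t\langle\tilde q_t,N_t\rangle+\Gamma\alpha_t^2(1+|N_t|^2).
$$

Convexity of the square in each coordinate, and $\rho_{t+1}\le\rho_t$, give

$$
\rho_{t+1}\langle\tilde y_{t+1},B^{-1}\tilde y_{t+1}\rangle\le\rho_t\langle\tilde y_t,B^{-1}\tilde y_t\rangle+\alpha_t(|\tilde z_t|^2-|\tilde y_t|^2).
$$

In both runs $|z_t-x_t|\le\Gamma\alpha_t(1+|N_t|)$. Since $C$ is bounded, $|\tilde z_t|^2\le|\tilde x_t|^2+\Gamma\alpha_t(1+|N_t|)$. Adding the inequalities gives (4), with an extra term $-\alpha_t|\tilde x_t-\tilde y_t|^2$ that we discard. ∎

The next lemma bounds the time to reach a neighborhood of $S$, measured on the clock $\tau_t$. The bound does not deteriorate as $\rho_t\to0$.

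**Lemma 3:** For all $Q,\epsilon>0$ there are integers $H,k_0$ with the following property. If $k\ge k_0$, every noiseless run started at time $t_k$ with $y_{t_k}\in C$ and $|q_{t_k}|\le Q$ satisfies

$$
\operatorname{dist}((y_t,q_t),S)\le\epsilon\qquad\text{for } t_{k+H}\le t\le t_{k+H+1}.
$$

*Proof:* Constants may depend on $Q$, but not on $H$ or $k$. Comparison with a stationary point in Lemma 2 gives $|q_t|\le\Gamma$ along the run. Define

$$
g_t=Ex_t-R,\qquad v_t=\Delta q_t/\alpha_t,\qquad d_t=x_t-y_t,\qquad e_t=z_t-x_t,
$$

$$
\kappa_t=\langle d_t,Bd_t\rangle/\rho_t,\qquad r_t=|v_t|^2+\kappa_t .
$$

Coordinatewise, $v_t=\max(g_t,-q_t/\alpha_t)$. We therefore have

$$
|v_t|^2\le\langle g_t,v_t\rangle\le\Gamma,\qquad |e_t|\le\Gamma\alpha_t|v_t|,\qquad \Delta y_t=\beta_tB(d_t+e_t). \tag{5}
$$

We first show that $r_t$ is almost non-increasing. The vector $g_t-v_t$ is non-positive and vanishes in each coordinate where $q_{t+1}$ is positive. Hence $q_{t+1}=[q_{t+1}+\alpha_{t+1}(g_t-v_t)]^+$. Comparing this with the update for $q_{t+2}$ gives

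$$
|v_{t+1}|\le|v_t+E\Delta x_t|.
$$

By (3) and (5),

$$
\langle\Delta q_t,E\Delta x_t\rangle\le-\langle\Delta x_t,\Delta d_t\rangle=-|\Delta d_t|^2-\beta_t\langle B(d_t+e_t),\Delta d_t\rangle .
$$

When we expand the two squares below, the terms in $\langle Bd_t,\Delta d_t\rangle$ cancel, and

$$
\begin{aligned}
&\alpha_t|v_{t+1}|^2+\beta_t\langle d_{t+1},Bd_{t+1}\rangle\\
&\qquad\le\alpha_tr_t-(2-\beta_t)|\Delta d_t|^2+2\beta_t|e_t||\Delta d_t|+\Gamma\alpha_t|\Delta x_t|^2 .
\end{aligned}
$$

By (5), $2|e_t||\Delta d_t|\le|\Delta d_t|^2+\Gamma\alpha_t^2r_t$ and $|\Delta x_t|^2\le2|\Delta d_t|^2+\Gamma\alpha_t\beta_tr_t$. For large $t$, the right side is thus at most $\alpha_t(1+\Gamma\alpha_t\beta_t)r_t-|\Delta d_t|^2$. The left side is at least $\alpha_t(\rho_{t+1}/\rho_t)r_{t+1}$. By (2),

$$
r_{t+1}\le(1+\eta_t\alpha_t)r_t-|\Delta d_t|^2/\alpha_t \tag{6}
$$

for large $t$, where $0\le\eta_t\to0$ does not depend on the run.

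We need two more relations. The function $D(q,y)=\max_x\mathcal L(x,q,y)$ has the Lipschitz gradient $(R-Ex,\,x-y)$, where $x$ is the maximizer. Hence $D_t=D(q_t,y_t)$ is bounded along the run, and (5) gives

$$
\Delta D_t=\alpha_t\big[(1+O(\beta_t))\kappa_t-\langle g_t,v_t\rangle+O(\beta_t)\big], \tag{7}
$$

$$
\langle y_{t+1},d_{t+1}\rangle-\langle y_t,d_t\rangle=\alpha_t\kappa_t+O(\alpha_t\beta_t)+O(|\Delta d_t|). \tag{8}
$$

Fix $H\ge4$. Take $k$ so large that $\prod(1+\eta_t\alpha_t)\le2$ and $\sum\alpha_t\beta_t\le1$ over $t_k\le t<t_{k+H+1}$. By (6),

$$
r_{t'}\le2r_t\qquad\text{for } t_k\le t\le t'\le t_{k+H+1}. \tag{9}
$$

Summing (7) over $[t_k,t_{k+2})$ and using (5) gives $\sum\alpha_tr_t\le\Gamma$ on that interval. So $r_s\le\Gamma$ for some $s\in[t_k,t_{k+2})$.

The remaining sums are over $s\le t<t_{k+H}$. By (6) and (9), $\sum|\Delta d_t|^2/\alpha_t\le\Gamma$. The Cauchy–Schwarz inequality gives $\sum|\Delta d_t|\le\Gamma\sqrt H$. Then (8) gives $\sum\alpha_t\kappa_t\le\Gamma\sqrt H$, and (7) with (5) gives $\sum\alpha_t|v_t|^2\le\Gamma\sqrt H$.

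Since $\sum\alpha_t\ge H-2$, some $r_t$ in this range is at most $\Gamma/\sqrt H$. By (9), $r_t\le\Gamma/\sqrt H$ on all of $[t_{k+H},t_{k+H+1}]$.

Finally, once $\alpha_t\le1$,

$$
|d_t|^2+\big|[q_t+g_t]^+-q_t\big|^2\le\Gamma r_t .
$$

The left side is a fixed continuous function of $(y_t,q_t)$ that vanishes exactly on $S$. The run stays in a fixed compact set, so a sufficiently large $H$ proves the lemma. ∎

## V. Convergence with Measurement Noise

We use Freedman's inequality [12] in the following form. Suppose that a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $w$. Then its absolute value reaches $\delta$ with probability at most $2\exp(-\delta^2/(2w+2b\delta))$.

**Proposition 4:** Let the step-sizes satisfy (2). On every network, and for every noise in $\mathcal N_2$, the algorithm converges in probability. Moreover:

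1) If $\sum\alpha_t\beta_t<\infty$, the pair is $2$-universal.

2) If $2<m\le4$, $\sum\alpha_t^{m/2}<\infty$ and $\beta_t\ln\tau_t\to0$, the pair is $m$-universal.

*Proof:* Apply Lemma 2 with a stationary point as the noiseless run. Then $U_t+\Gamma\sum_{s\ge t}\alpha_s^2$ is a non-negative supermartingale, so $\sup_t|q_t|<\infty$ almost surely.

Fix $Q,\epsilon$, take $H$ from Lemma 3, and let $W_k=[t_k,t_{k+H+1})$. Now compare the noisy run with the noiseless run started from $(y_{t_k},q_{t_k})$ at time $t_k$, so that $U_{t_k}=0$. Write $\bar\rho=\rho_{t_k}$, and let $\Omega_k$ be the event that $U_{t+1}>\epsilon^2\bar\rho$ for some $t\in W_k$.

For large $k$, (2) gives $\rho_{t_{k+H+1}}\ge\bar\rho/2$. Outside $\Omega_k$, the two runs therefore stay within $\epsilon\sqrt{2+\rho_0}$ of each other up to time $t_{k+H+1}$. If also $\sup|q_t|\le Q$, Lemma 3 gives

$$
\operatorname{dist}((y_t,q_t),S)\le\epsilon\big(1+\sqrt{2+\rho_0}\big)\quad\text{on }[t_{k+H},t_{k+H+1}].
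$$

Since $Q$ and $\epsilon$ are arbitrary, convergence in probability follows if $\mathbf P(\Omega_k)\to0$. Almost sure convergence follows if almost surely only finitely many $\Omega_k$ occur.

For $t\in W_k$, let $h_t=\alpha_t\tilde q_t/(\epsilon\bar\rho)$ if $U_s\le\epsilon^2\bar\rho$ for all $t_k\le s\le t$, and let $h_t=0$ otherwise. This vector is $\mathcal F_t$-measurable, and $|h_t|^2\le\alpha_t^2/\bar\rho\le\alpha_t\beta_t$. Put

$$
Z_k=\max_{t\in W_k}\Big|\sum_{s=t_k}^{t}\langle h_s,N_s\rangle\Big|,\qquad Y_k=\sum_{t\in W_k}\alpha_t\beta_t(1+|N_t|^2).
$$

On $\Omega_k$, summing (4) up to the first crossing gives $\epsilon^2<2\epsilon Z_k+\Gamma Y_k$. It remains to show that $Z_k,Y_k\to0$ in the appropriate sense.

By Doob's inequality,

$$
\mathbf E[Z_k^2+Y_k]\le\Gamma\sum_{t\in W_k}\alpha_t\beta_t . \tag{10}
$$

This tends to zero, which proves convergence in probability. Each $t$ lies in at most $H+1$ windows. Under the hypothesis of part 1, the bound (10) is therefore summable in $k$, which proves part 1.

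For part 2, write $N_t=N_t'+N_t''$ with $N_t'=N_t\mathbf 1\{|N_t|\le\rho_t^{-1/2}\}$. In $Z_k$, center both pieces by their conditional means. We have

$$
\alpha_t\beta_t\mathbf E|N_t''|^2\le\Gamma\alpha_t\beta_t\rho_t^{(m-2)/2}\le\Gamma\alpha_t^{m/2}.
$$

As in part 1, the contributions of $N''$ to $Z_k$ and $Y_k$ tend to zero almost surely.

Let $\bar\beta_k=\max_{W_k}\beta_t$. Since $\tau_t\ge k$ on $W_k$, we have $\bar\beta_k\ln k\to0$. The martingale differences

$$
\langle h_t,N_t'-\mathbf E[N_t'|\mathcal F_t]\rangle\qquad\text{and}\qquad\alpha_t\beta_t\big(|N_t'|^2-\mathbf E[|N_t'|^2|\mathcal F_t]\big)
$$

are bounded by $2\bar\beta_k$, and each has total conditional variance at most $\Gamma H\bar\beta_k$ over $W_k$. For every $\delta>0$, Freedman's inequality bounds the probability that their partial sums reach $\delta$ by a quantity summable in $k$. By the Borel–Cantelli lemma, the maximal partial sums tend to zero almost surely. The rest of $Y_k$ is at most $\Gamma H\bar\beta_k$. ∎

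*Proof of sufficiency in Proposition 1:* Either condition implies $\beta_t\to0$. Let $h$ be a non-decreasing, unbounded, $1$-Lipschitz function on $[2,\infty)$ with $1\le h(s)\le s$. Set

$$
\alpha_t=\beta_t\,h(\ln\Theta_t)/\Theta_t .
$$

The logarithmic derivative of $h(s)e^{-s}$ lies in $[-1,0]$ almost everywhere. Hence

$$
0\le\ln(\rho_t/\rho_{t+1})\le\beta_t/\Theta_t=o(\alpha_t).
$$

Comparison with integrals in the variable $\Theta$ gives $\sum\alpha_t=\infty$, $\sum\alpha_t^p<\infty$ for every $p>1$, and $\tau_t=O(\ln^2\Theta_t)=O(\ln^2t)$. In particular, (2) holds.

For part 1, take $h(s)=s$. Since $\ln\tau_t=O(\ln\ln t)$, part 2 of Proposition 4 applies with exponent $\min(m,4)$.

For part 2, the bound $\Theta_t\ge t\beta_t$ gives $\alpha_t\beta_t\le h(\ln(t+e^2))\,\beta_t/t$. This is summable if $h$ grows slowly enough, and part 1 of Proposition 4 applies. ∎

## VI. Lower Bounds on the Two-Link Network

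We now use Example 1 in its original coordinates, with $A=B=\mathcal I$ and $V=c\,\mathcal I$. Here $\mathcal I$ is the identity and $c>0$ is arbitrary. The initial state is also arbitrary. The sequence $\beta_t$ is non-increasing and non-summable, and *nothing is assumed about the deterministic sequence $\alpha_t$ except positivity*.

Define

$$
\pi_t=\frac{q^1_t-q^2_t}{c},\qquad u_t=y_t^1-y_t^2-5,\qquad n_t=N_t^1-N_t^2,\qquad a_t=\frac{\alpha_t}{c}.
$$

Whenever $x_t$, $z_t$ and $q_{t+1}$ have positive coordinates, we can subtract the optimality conditions for the two paths. The utility cancels, leaving the exact recursion

$$
\pi_{t+1}=\pi_t+a_t(u_t-\pi_t+n_t),\qquad u_{t+1}=u_t-\beta_t\pi_{t+1}. \tag{11}
$$

For a trajectory $\xi=(\pi_t,u_t)_t$, let $\|\xi\|_T=\sup_{t\ge T}\max(|\pi_t|,|u_t|)$ and $\|\xi\|=\|\xi\|_0$. Let $\phi_s$ be the solution of (11) with zero initial state and input $n_t=\mathbf 1\{t=s\}$. It vanishes through time $s$, and $a_s\le\|\phi_s\|\le\infty$.

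**Lemma 5:** Suppose that the $N_t$ are independent and $\mathbf P(x_t\to y^*)>0$. Let $X_s=n_s-n_s'$, where $(n_s')$ is an independent copy of $(n_s)$. Then, for all $\epsilon>0$ and all disjoint finite sets of times $\mathcal B_1,\mathcal B_2,\dots$,

$$
\sum_k\mathbf P\Big(\Big\|\sum_{s\in\mathcal B_k}X_s\phi_s\Big\|>\epsilon\Big)<\infty . \tag{12}
$$

*Proof:* We first show that $x_t\to y^*$ forces the whole state to converge. Let $\Pi$ now be the proximal map of $-\mathbf f/c$, and put $w_t=y_t-q_t/c$. Since $y^*$ is interior to $C$, for large $t$ we have

$$
w_t=x_t-\nabla\mathbf f(x_t)/c\ \to\ w^*:=y^*-q^*/c .
$$

Also, $y^*=\Pi w^*$ and $z_t=\Pi(w_{t+1}-\beta_t(z_t-y_t))$. By (3),

$$
(1+\beta_t)|z_t-y^*|\le|w_{t+1}-w^*|+\beta_t|y_t-y^*|,
$$

and consequently

$$
|y_{t+1}-y^*|\le\frac{|y_t-y^*|+\beta_t|w_{t+1}-w^*|}{1+\beta_t}.
$$

As $\sum\beta_t=\infty$, we obtain $y_t\to y^*$, and then $z_t\to y^*$ and $q_t\to q^*$.

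Hence, for some $T$, the following event has positive probability: (11) holds for all $t\ge T$, and $\|\xi\|_T\le\epsilon/2$. By Lévy's zero–one law, there are $T'\ge T$ and a history up to $T'$ given which this event has probability above $0.9$.

Start (11) from the corresponding state at time $T'$. Drive it once by $(n_s)_{s\ge T'}$ and once by $(n'_s)_{s\ge T'}$, and subtract the two solutions. This gives

$$
\mathbf P\Big(\Big\|\sum_{s\ge T'}X_s\phi_s\Big\|>\epsilon\Big)\le0.2 .
$$

Lévy's inequality [13, Proposition 2.3] states that independent symmetric random vectors $\zeta_j$ in a normed space satisfy

$$
\mathbf P\big(\max_j\|\zeta_j\|>\epsilon\big)\le2\,\mathbf P\Big(\Big\|\sum_j\zeta_j\Big\|>\epsilon\Big).
$$

Apply it to trajectories cut off at a finite time, grouping the terms by the sets $\mathcal B_k\subset[T',\infty)$ and leaving the other terms single. Then let the cutoff grow. With probability at least $0.6$, none of the events in (12) with $\mathcal B_k\subset[T',\infty)$ occurs. These events are independent, so their probabilities are summable. Only finitely many $\mathcal B_k$ have been omitted. ∎

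The key lemma is deterministic. Its proof is in the Appendix.

**Lemma 6:** Suppose that $\alpha_t\to0$ and $\|\phi_s\|<\infty$ for all large $s$. Then

$$
\liminf_{t\to\infty}\ \tau_t/\ln\Theta_t\ge c/2 . \tag{13}
$$

Further, let $\mathcal B_k=[t_k,t_{k+1})$ and $\gamma_k=\beta_{t_{k+1}}$. There are constants $\delta,\Gamma>0$ and a set $\mathcal G\subset\mathbb N$ of lower density at least $3/4$ such that, for each $k\in\mathcal G$, some numbers $(\theta_s)_{s\in\mathcal B_k}$ satisfy

$$
|\theta_s|\le1,\qquad\sum_{s\in\mathcal B_k}\theta_s^2\le\frac{\Gamma}{\gamma_k},\qquad\Big\|\sum_{s\in\mathcal B_k}\theta_s\phi_s\Big\|>\delta . \tag{14}
$$

*Remark:* On most blocks, a bounded input of energy $O(1/\gamma_k)$ displaces the system by a fixed amount. No choice of the $\alpha_t$ within a block prevents this.

**Proposition 7:** Under the assumptions of this section, the following hold.

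1) Let the $N_t$ be i.i.d., with $N_t^1-N_t^2$ not almost surely constant. If $\mathbf P(x_t\to y^*)>0$, then (13) holds, $\beta_t\ln\tau_t\to0$, and $\beta_t\ln\ln t\to0$.

2) There are independent symmetric $N_t$ with $\mathbf E|N_t|^2=1$, whose laws depend on the step-sizes, such that $\mathbf P(x_t\to y^*)>0$ implies $\sum\alpha_t\beta_t<\infty$ and $\sum_{t\ge1}\beta_t/t<\infty$.

*Proof:* We begin with two consequences of Lemma 6, valid whenever it applies.

First, the $j$-th element of $\mathcal G$ is at most $2j$ for large $j$. A non-negative, non-increasing sequence that is summable over $\mathcal G$ is therefore summable over all $k$.

Second, (13) gives a constant $\mu>0$ with $\Theta_{t_{k+1}}\le e^{\mu k}$ for large $k$. If $t\ge t_{k+1}$, then $\beta_t\le\gamma_k$. Otherwise $t\beta_t\le\Theta_t\le e^{\mu k}$. Thus

$$
\beta_t\le\max(\gamma_k,e^{-k})\qquad\text{for } e^{(\mu+1)k}\le t<e^{(\mu+1)(k+1)} . \tag{15}
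$$

On this range, $\ln\ln t=\ln k+O(1)$ and $\sum1/t=O(1)$.

*Part 1.* Choose $b>0$ with $p:=\mathbf P(|X_s|\ge b)>0$. Lemma 5 with singletons gives $\|\phi_s\|\to0$. Hence $\alpha_s\to0$, and Lemma 6 applies.

For every finite real vector $\psi$ with Euclidean norm $|\psi|$,

$$
\mathbf P\Big(\sum\psi_sX_s\ge\tfrac12b\sqrt p\,|\psi|\Big)\ge\frac p{48}. \tag{16}
$$

Indeed, $\sum\psi_s^2\mathbf 1\{|X_s|\ge b\}$ is at most $|\psi|^2$ and has mean $p|\psi|^2$. So $\sigma^2:=\sum\psi_s^2X_s^2\ge b^2p|\psi|^2/2$ with probability at least $p/2$. Given all the $|X_s|$, the sum in (16) has independent random signs, variance $\sigma^2$, and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\sigma/\sqrt2$ with conditional probability at least $1/24$. This proves (16).

Fix $\lambda\ge1$ and $k\in\mathcal G$. By (14), there are a time and a coordinate at which the values $\psi_s$ of the $\phi_s$ satisfy $|\sum_{\mathcal B_k}\theta_s\psi_s|>\delta$.

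Split $\mathcal B_k$ greedily into groups with $\sum\theta_s^2\le2\lambda$ in every group and $\sum\theta_s^2\ge\lambda$ in all but the last. There are at most $1+\Gamma/(\lambda\gamma_k)$ groups. By the Cauchy–Schwarz inequality, the Euclidean norms of $\psi$ on the groups add up to more than $\delta/\sqrt{2\lambda}$. Applying (16) independently to each group gives

$$
\mathbf P\Big(\Big\|\sum_{s\in\mathcal B_k}X_s\phi_s\Big\|>\frac{b\sqrt p\,\delta}{2\sqrt{2\lambda}}\Big)\ge\Big(\frac p{48}\Big)^{1+\Gamma/(\lambda\gamma_k)} .
$$

Since $\lambda$ is arbitrary, Lemma 5 gives $\sum_{k\in\mathcal G}e^{-\epsilon/\gamma_k}<\infty$ for every $\epsilon>0$. The terms are non-increasing, so the sum over all $k$ is finite and $ke^{-\epsilon/\gamma_k}$ is bounded. Hence $\gamma_k\ln k\to0$.

For $t\in\mathcal B_{k+1}$ we have $\beta_t\le\gamma_k$ and $\tau_t<k+2$, so $\beta_t\ln\tau_t\to0$. By (15), $\beta_t\ln\ln t\to0$.

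*Part 2.* Let $\ell_s=\min(1/2,\|\phi_s\|)$. Let the noise on link 2 be zero. On link 1, let it equal $\pm1/\ell_s$ with probability $\ell_s^2/2$ each, and zero otherwise. Then

$$
\mathbf P(\|X_s\phi_s\|\ge1)\ge\ell_s^2(1-\ell_s^2)\ge\tfrac34\ell_s^2 .
$$

Lemma 5 gives $\sum\ell_s^2<\infty$. So $a_s\le\|\phi_s\|=\ell_s$ for large $s$, and Lemma 6 applies. By (14) and the Cauchy–Schwarz inequality,

$$
\gamma_k\le\Gamma\delta^{-2}\sum_{s\in\mathcal B_k}\ell_s^2\qquad\text{for large }k\in\mathcal G .
$$

Thus $\gamma_k$ is summable over $\mathcal G$, and hence over all $k$. For large $k$ we have $\sum_{t\in\mathcal B_{k+1}}\alpha_t\beta_t\le2\gamma_k$, so $\sum\alpha_t\beta_t<\infty$. By (15), $\sum\beta_t/t<\infty$. ∎

Independent noise uniform on $[-2,2]$, as in the simulations of [1], satisfies the hypothesis of part 1 and lies in every $\mathcal N_m$. The noise of part 2 lies in $\mathcal N_2$. This completes the proof of Proposition 1.

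*Remark (A Prescribed Dual Sequence):* Suppose that (2) holds and $\beta_t$ is non-increasing. By Propositions 4 and 7, the pair is $4$-universal exactly when $\beta_t\ln\tau_t\to0$, and $2$-universal exactly when $\sum\alpha_t\beta_t<\infty$.

For example, let $\alpha_t=a(t+1)^{-p}$ and $\beta_t=(t+1)^{-r}$. If $1/2<p<1$ and $0<r\le p$, the pair is always $4$-universal, and it is $2$-universal if and only if $p+r>1$. If instead $p=1$, $0<r<1$ and $a<c(1-r)/2$, then (13) fails. Convergence under the uniform noise then has probability zero, even when both sequences are square-summable.

## VII. Concluding Remarks

For deterministic step-sizes and non-increasing $\beta_t$, the primal step-size must vanish, as the experiments of Lin and Shroff suggested. The decay required for almost sure convergence is nevertheless very slow. With finite peak rates and bounded unbiased noise, $\beta_t=(\ln\ln(t+16))^{-1-\epsilon}$ suffices for every $\epsilon>0$, with the dual sequence of Proposition 1. At $\epsilon=0$, that dual sequence still gives convergence in probability, but no dual sequence gives almost sure convergence on every network.

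These are asymptotic limits, and we make no claim that the extremal step-sizes converge quickly. Our lower bounds also do not cover dual step-sizes chosen from past measurements. It remains open whether a local adaptive rule can keep $\beta_t$ constant on every network.

## Appendix: Proof of Lemma 6

Choose $T$ such that $a_s\le1/2$ and $\|\phi_s\|<\infty$ for all $s\ge T$. Let $\mathcal Z$ be the two-dimensional space of solutions of (11) on $t\ge T$ with zero input. The one-step matrix is

$$
\begin{bmatrix}1-a_t&a_t\\-\beta_t(1-a_t)&1-a_t\beta_t\end{bmatrix},
$$

with determinant $1-a_t>0$. Evaluation at any time $t\ge T$ therefore identifies $\mathcal Z$ with $\mathbb R^2$. Put $\omega_t=\prod_{T\le s<t}(1-a_s)$.

For $s\ge T$, let $\chi_s\in\mathcal Z$ be the solution with value $(a_s/(1-a_s),0)$ at time $s$. Its value at time $s+1$ is $a_s(1,-\beta_s)$, so it agrees with $\phi_s$ after time $s$. The solutions $\chi_T$ and $\chi_{T+1}$ are bounded, and their values at time $T+1$ are linearly independent. Hence every element of $\mathcal Z$ is bounded, and each $\|\cdot\|_t$ with $t\ge T$ is a norm on $\mathcal Z$.

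Every solution in $\mathcal Z$ satisfies

$$
u_{s+1}\pi_{s+1}-u_s\pi_s=-\beta_s\pi_{s+1}^2+a_su_s(u_s-\pi_s). \tag{17}
$$

If $\|\xi\|_{t'}\le1$, summation gives

$$
\sum_{t'\le s<t}\beta_s\pi_{s+1}^2\le2+2\sum_{t'\le s<t}a_s . \tag{18}
$$

*Growth of $\tau_t$.* Take a basis $\xi,\xi'$ of $\mathcal Z$ with $\|\xi\|_T=\|\xi'\|_T=1$. The determinant $\pi_tu_t'-\pi_t'u_t$ is a non-zero constant times $\omega_t$. Hence $\omega_t^2\le\Gamma(\pi_t^2+\pi_t'^2)$. Since $\omega_t$ decreases, (18) gives

$$
(\Theta_t-\Theta_T)\,\omega_t^2\le\Gamma(1+\tau_t).
$$

If $\tau_t$ were bounded, $\omega_t$ would be bounded away from zero, contradicting $\Theta_t\to\infty$. So $\tau_t\to\infty$. As $a_t\to0$, we have $\ln\omega_t=-(1+o(1))\tau_t/c$. Taking logarithms proves (13).

*An input for each block.* Let $k$ be large enough that $t_k\ge T$ and $1/(2c)\le\sum_{\mathcal B_k}a_s\le2/c$. Define a linear map on $\mathcal Z$ by

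$$
G_k\xi=\sum_{s\in\mathcal B_k}\pi_{s+1}(\xi)\,\chi_s .
$$

Each summand has rank one and trace $\pi_{s+1}(\chi_s)=a_s$. So $G_k$ has trace at least $1/(2c)$, and spectral radius at least $1/(4c)$. An operator norm is at least the spectral radius. There is therefore a solution $\xi$ with

$$
\|\xi\|_{t_k}=1,\qquad\|G_k\xi\|_{t_k}\ge1/(4c). \tag{19}
$$

Set $\theta_s=\pi_{s+1}(\xi)$. Then $|\theta_s|\le1$, and (18) gives $\gamma_k\sum\theta_s^2\le2+4/c$. Moreover, $\sum\theta_s\phi_s$ agrees with $G_k\xi$ from time $t_{k+1}$ onward, so

$$
\Big\|\sum_{s\in\mathcal B_k}\theta_s\phi_s\Big\|\ge\|G_k\xi\|_{t_{k+1}} . \tag{20}
$$

It remains to compare the norms in (19) and (20) for most $k$.

*Comparison of the norms.* Let $K_k$ be the unit ball of $\|\cdot\|_{t_k}$ in $\mathcal Z$, so that $K_k\subset K_{k+1}$. Measure area by evaluation at time $T$. Evaluation at time $t_k$ multiplies area by $\omega_{t_k}$ and maps $K_k$ into $[-1,1]^2$. Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$, we get

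$$
\operatorname{area}(K_k)\le4/\omega_{t_k}\le\Gamma e^{2k/c}.
$$

Put $\Lambda=e^{8/c}$, and let $\mathcal G$ consist of the large $k$ with $\operatorname{area}(K_{k+1})\le\Lambda\operatorname{area}(K_k)$. The areas are positive and non-decreasing, so at most $k/4+O(1)$ indices below $k$ lie outside $\mathcal G$. Thus $\mathcal G$ has lower density at least $3/4$.

Let $k\in\mathcal G$ and $0\ne\zeta\in K_{k+1}$, and put $\nu=\|\zeta\|_{t_k}$. Choose linear coordinates on $\mathcal Z$ as follows. The first is a functional bounded by one on $K_k$ and equal to $\nu$ at $\zeta$. The second vanishes at $\zeta$ and has maximum one on $K_k$, attained at some $\zeta'$.

In these coordinates $K_k\subset[-1,1]^2$. The ball $K_{k+1}$ contains the parallelogram with vertices $\pm\zeta,\pm\zeta'$, which has area $2\nu$. Ratios of areas do not depend on coordinates, so $2\nu\le4\Lambda$. Therefore

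$$
\|\cdot\|_{t_k}\le2\Lambda\|\cdot\|_{t_{k+1}}\qquad\text{on }\mathcal Z,\text{ for }k\in\mathcal G .
$$

Together with (19) and (20), this proves (14) for any $0<\delta<1/(8c\Lambda)$. ∎
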